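\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[linktocpage=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{informaltheorem}{Informal Theorem}
\newtheorem{metatheorem}{Meta Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Risk}{R}
\DeclareMathOperator{\ProbRisk}{ProbR}
\DeclareMathOperator{\ProbJ}{ProbJ}
\DeclareMathOperator{\ProbTV}{ProbTV}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\distr}{\mathfrak{m}}

\title[It ends with a limsup]{It ends with a limsup: An elementary view on the existence of probabilistically robust classifiers}
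\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Probabilistically Robust Learning (PRL) asks a classifier to withstand most, rather than all, perturbations of its input. Bungert, Garc\'ia Trillos, Jacobs, McKenzie, Nikoli\'c, and Wang showed that the binary PRL risks built from a concave non-decreasing function have minimizers among measurable sets. Their proof uses weak-* compactness and two relaxations to soft classifiers. We give a one-page proof that works with sets only: if the risk of $A_n$ is within $2^{-n}$ of the infimum, then $\limsup_n A_n$ is a minimizer. The argument is modeled on a classical proof of the Hahn decomposition and uses nothing deeper than Fatou's lemma. As complements, we recover the adversarial training limit without $\Gamma$-convergence, and we show that the existence theorem fails for every non-decreasing function that is not concave.
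\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Small, carefully chosen changes of an input can alter the prediction of an otherwise accurate classifier \cite{GSS}. Adversarial training \cite{Madry} guards against the worst such change, often at a price in accuracy. Probabilistically Robust Learning (PRL), due to Robey, Chamon, Pappas, and Hassani \cite{Robey}, is a compromise in which perturbations are drawn at random and a small fraction of them is allowed to succeed.

Bungert, Garc\'ia Trillos, Jacobs, McKenzie, Nikoli\'c, and Wang \cite{Boundary} developed a variational theory of PRL and of a geometric modification of it. Their main existence theorem provides optimal hard classifiers for both models. The difficulty they faced is that minimizing sequences of sets may oscillate, so that their weak limits are no longer sets. In this paper we observe that no convergent subsequence is needed. The points that belong to infinitely many terms of a rapidly minimizing sequence already form an optimal classifier.

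\subsection{The PRL models for binary classification}

Let $\mu$ be a probability distribution of labeled data on $\X\times\{0,1\}$, and write $\rho_i:=\mu(\bullet\times\{i\})$ and $\rho:=\rho_0+\rho_1$. A hard classifier is a set $A$ in a $\sigma$-algebra $\A$ on $\X$; it assigns the label $1$ on $A$ and the label $0$ on $A^c$. A point $x$ is perturbed according to a probability measure $\distr_x$. For a function $\Psi:[0,1]\to[0,1]$, the original and the modified risk of \cite{Boundary} are
\begin{align}
\Risk_\Psi(A)&:=\int_\X\Psi(\distr_x(A))\de\rho_0(x)+\int_\X\Psi(\distr_x(A^c))\de\rho_1(x),\label{eq:original}\\
\ProbRisk_\Psi(A)&:=\rho_0(A)+\rho_1(A^c)\notag\\
&\qquad+\int_{A^c}\Psi(\distr_x(A))\de\rho_0(x)+\int_A\Psi(\distr_x(A^c))\de\rho_1(x).\label{eq:modified}
\end{align}
The model of \cite{Robey} is \eqref{eq:original} with $\Psi(t)=\one_{t>p}$. Its relaxation by the conditional value at risk corresponds to the concave function $\Psi_p(t):=\min\{t/p,1\}$. The function $\Psi_0(t):=\one_{t>0}$, which is concave but discontinuous, gives a version of adversarial training.

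\subsection{Informal statements of results}

Our main purpose is a short proof of \cite[Theorems 1 and 2]{Boundary} in their full generality. (All numbered references to \cite{Boundary}, and all comments on its proofs, concern the arXiv version.)

\begin{informaltheorem}[Existence of hard classifiers]\label{inf:existence}
If $\Psi$ is concave and non-decreasing, then $\Risk_\Psi$ and $\ProbRisk_\Psi$ attain their infima over $\A$.
\end{informaltheorem}

We add two complements, neither of which enters the existence proof. The first reproves, by the same method, the interpolation results \cite[Theorems 6 and 7]{Boundary} on separable metric spaces. The second appears to be new.

\begin{informaltheorem}[Adversarial limit]\label{inf:limit}
Along any sequence $p\downarrow0$, the limit superior of minimizers for $\Psi_p$ is a minimizer for $\Psi_0$. For suitable measures $\distr_x$ it solves the adversarial training problem, up to a null set.
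\end{informaltheorem}

\begin{informaltheorem}[Necessity of concavity]\label{inf:sharp}
If $\Psi$ is non-decreasing and not concave, then there are data for which neither risk has a minimizer.
\end{informaltheorem}

\subsection{Related work}

Existence for adversarial training was proved by Awasthi, Frank, and Mohri \cite{AFM}, who combine set-theoretic limits with a compactness theorem for sequences of sets, and by Bungert, Garc\'ia Trillos, and Murray \cite{BGM}, who use weak-* compactness. The latter paper also shows that unions and intersections of minimizers are minimizers. For the risks \eqref{eq:original} and \eqref{eq:modified}, the only earlier proof we know is the one in \cite{Boundary}; we compare it with ours in Remark~\ref{rem:comparison}. Existence for $\Psi(t)=\one_{t>p}$ is left open there, see also \cite[Remark 3]{MM}.

Both ingredients of our proof have precedents. The first is submodularity. It is classical that a concave function of a measure is submodular \cite[Example 3.2]{Lovasz}. Submodularity of the perimeter term in \eqref{eq:modified} is \cite[Proposition 6]{Boundary}, where it serves a geometric interpretation and is not used for existence; we include a shorter verification. The second is the passage to the limit superior of sets with summable errors, which comes from a textbook proof of the Hahn decomposition \cite[Chapter 2]{Kallenberg}. B\'erczi, Imolay, and Schweitzer \cite[Lemma 6.5]{BIS} use this device, with unions and intersections exchanged, to minimize bounded submodular functions that are continuous along monotone sequences. That continuity can fail for the PRL risks, for instance when $\Psi=\Psi_0$, and Meta Theorem~\ref{thm:meta} below is the same argument under a one-sided hypothesis. Our contribution is to notice that this principle applies to PRL and replaces the whole relaxation procedure.

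\subsection{Outline}

Section~\ref{sec:existence} contains the precise statement and the complete proof of Informal Theorem~\ref{inf:existence}. Informal Theorems~\ref{inf:limit} and~\ref{inf:sharp} are treated in Sections~\ref{sec:interpolation} and~\ref{sec:sharp}, and Section~\ref{sec:conclusion} records what remains open.

\section{Existence of optimal hard classifiers}
\label{sec:existence}

\subsection{Setting and statement}

We work under \cite[Assumption 1]{Boundary}. The measurability condition below is implicit there, since it is needed to define the risks.

\begin{assumption}\label{ass:main}
The pair $(\X,\A)$ is a measurable space, $\mu$ is a probability measure on $\A\otimes2^{\{0,1\}}$, and $\distr_x$ is a probability measure on $\A$ for $\rho$-almost every $x$. For each $A\in\A$ the function $x\mapsto\distr_x(A)$ is $\rho$-measurable.
\end{assumption}

\begin{theorem}[Existence of hard classifiers]\label{thm:existence}
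Let Assumption~\ref{ass:main} hold, let $\Psi:[0,1]\to[0,1]$ be concave and non-decreasing, and let $F$ be either $\Risk_\Psi$ or $\ProbRisk_\Psi$. Then $F$ attains its infimum over $\A$.
\end{theorem}

\subsection{Existence proof}

We first isolate the two properties of a functional $F:\A\to[0,\infty)$ that we need.
\begin{itemize}
\item[(S)] \emph{Submodularity:} $F(A\cup B)+F(A\cap B)\leq F(A)+F(B)$ for all $A,B\in\A$.
\item[(L)] \emph{Lower semicontinuity along monotone sequences:} $F(A)\leq\liminf_nF(A_n)$ whenever $A_n\uparrow A$ or $A_n\downarrow A$.
\end{itemize}

\begin{metatheorem}\label{thm:meta}
Let $F:\A\to[0,\infty)$ satisfy \textup{(S)} and \textup{(L)}, and choose $A_n\in\A$ with $F(A_n)\leq\inf F+2^{-n}$. Then $\limsup_nA_n:=\bigcap_n\bigcup_{k\geq n}A_k$ minimizes $F$.
\end{metatheorem}

\begin{proof}
The excess $e:=F-\inf F$ is non-negative, so (S) implies $e(A\cup B)\leq e(A)+e(B)$. Hence
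\[
e(A_n\cup\dots\cup A_N)\leq\sum_{k=n}^N2^{-k}\leq2^{1-n}.
\]
Let $N\to\infty$ and then $n\to\infty$. The sets increase in the first limit and decrease in the second, so (L) gives $e(\limsup_nA_n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Both risks have the form
\[
F(A)=\int_\X\ell_x(A)\de\rho_0(x)+\int_\X\ell_x(A^c)\de\rho_1(x),
\]
where $\ell_x(A):=\Psi(\distr_x(A))$, except that in the modified model $\ell_x(A):=1$ if $x\in A$. In both models $0\leq\ell_x(A)\leq\ell_x(B)\leq1$ for $A\subset B$. Properties (S) and (L) are preserved when the argument is replaced by its complement. They are also preserved under sums and integration, (L) by Fatou's lemma. By Meta Theorem~\ref{thm:meta}, it therefore suffices to check them for $\ell_x$, at a fixed $x$ for which $\distr_x$ is a probability measure.

\emph{Property} (S). Put $s:=\distr_x(A\cap B)$ and $t:=\distr_x(A\cup B)$. The numbers $\distr_x(A)$ and $\distr_x(B)$ lie in $[s,t]$ and have sum $s+t$. They thus equal $\theta s+(1-\theta)t$ and $(1-\theta)s+\theta t$ for some $\theta\in[0,1]$, and adding the two concavity inequalities gives
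\[
\Psi(s)+\Psi(t)\leq\Psi(\distr_x(A))+\Psi(\distr_x(B)).
\]
This is (S), unless we are in the modified model and $x\in A\cup B$, say $x\in A$. In that case $\ell_x(A\cup B)=1=\ell_x(A)$ and $\ell_x(A\cap B)\leq\ell_x(B)$, so (S) holds again.

\emph{Property} (L). If $A_n\downarrow A$, then $\ell_x(A)\leq\ell_x(A_n)$ for all $n$. If $A_n\uparrow A$, then $\distr_x(A_n)\uparrow\distr_x(A)$, and $\one_{A_n}(x)=\one_A(x)$ for large $n$. Moreover, $\Psi$ is left-continuous, since concavity, $\Psi(0)\geq0$, and monotonicity give $\frac st\Psi(t)\leq\Psi(s)\leq\Psi(t)$ for $0\leq s<t\leq1$. Hence $\ell_x(A_n)\to\ell_x(A)$.
\end{proof}

\begin{remark}[Comparison with the relaxation proof]\label{rem:comparison}
The proof in \cite{Boundary} introduces the measure $\nu:=\frac12\rho+\frac12\int\distr_x\de\rho(x)$ and applies the Banach--Alaoglu theorem in $L^\infty(\X;\nu)$. It shows that one extension $\ProbJ_\Psi$ of the perimeter term to soft classifiers is weak-* lower semicontinuous, using the Radon--Nikod\'ym theorem and continuous approximations of $\Psi$. It then defines a second extension $\ProbTV_\Psi$ by a coarea formula, compares the two by Jensen's inequality, and thresholds. None of these steps occurs above.

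The semicontinuity step rests on \cite[Lemma 1]{Boundary}, which requires $\distr_x\ll\nu$ for $\rho$-almost every $x$. This holds for uniform distributions on Euclidean $\eps$-balls, but it does not follow from Assumption~\ref{ass:main}, and without it semicontinuity can fail. Indeed, let $\rho=\rho_0$ be Lebesgue measure on $[0,1]$, $\distr_x=\delta_x$, and $\Psi(t)=t$. Then $\ProbJ_\Psi(u)=\int_0^1u(1-u)\de x$ vanishes on indicator functions, but not at the constant $\frac12$, which is a weak-* limit of such functions. Our proof needs no absolute continuity, so it establishes the theorem exactly as stated in \cite{Boundary}.
\end{remark}

\section{Interpolation toward adversarial training}
\label{sec:interpolation}

In this section we keep Assumption~\ref{ass:main}, fix one of the two models, and write $F_p$ for its risk with $\Psi=\Psi_p$, where $p\geq0$. By monotone convergence, $F_p(A)\uparrow F_0(A)$ as $p\downarrow0$. On a metric space with open balls $B_\eps(x)$, $\eps>0$, the adversarial risk is
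\[
\Risk_{\mathrm{adv}}(A):=\rho_0(\{x:B_\eps(x)\cap A\neq\emptyset\})+\rho_1(\{x:B_\eps(x)\cap A^c\neq\emptyset\}).
\]
To relate it to $F_0$ we use \cite[Assumption 4]{Boundary}, in the separable setting of \cite{BGM}.

\begin{assumption}\label{ass:balls}
The space $\X$ is a separable metric space and $\A$ is its Borel $\sigma$-algebra. For all $x,x'\in\supp\rho$ we have $\distr_x(B_\eps(x))=1$, $B_\eps(x)\subset\supp\distr_x$, and $\distr_{x'}|_{B_\eps(x)}\ll\distr_x$.
\end{assumption}

\begin{theorem}[Adversarial limit]\label{thm:limit}
Let $p_n\downarrow0$, let $A_n$ minimize $F_{p_n}$, and put $A:=\limsup_nA_n$.
\begin{itemize}
\item[(i)] The set $A$ minimizes $F_0$, and $\min F_{p_n}\to\min F_0$.
\item[(ii)] Under Assumption~\ref{ass:balls}, $\min F_0=\min\Risk_{\mathrm{adv}}$.
\item[(iii)] If in addition $\rho|_{B_\eps(x)}\ll\distr_x$ for all $x\in\supp\rho$, then $A$ differs from a minimizer of $\Risk_{\mathrm{adv}}$ by a set that is null for $\rho$ and for every $\distr_x$ with $x\in\supp\rho$.
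\end{itemize}
\end{theorem}

\begin{proof}
The numbers $\min F_{p_n}$ increase to some $M\leq\min F_0$. Since $A_n$ is a minimizer, (S) gives $F_{p_n}(A_n\cup B)\leq F_{p_n}(B)\leq F_{p_{n+1}}(B)$ for every $B\in\A$. Removing one set at a time, we obtain for $j\leq n\leq N$
\[
F_{p_j}(A_n\cup\dots\cup A_N)\leq F_{p_n}(A_n\cup\dots\cup A_N)\leq F_{p_N}(A_N)\leq M.
\]
Let $N\to\infty$ and $n\to\infty$ using (L), and then let $j\to\infty$. This gives $F_0(A)\leq M$ and proves (i).

Under Assumption~\ref{ass:balls}, $\rho$ is concentrated on its support and $\Risk_{\Psi_0}\leq F_0\leq\Risk_{\mathrm{adv}}$. Define
\[
G_0:=\{x\in\supp\rho:\distr_x(A)=0\},\qquad G_1:=\{x\in\supp\rho:\distr_x(A^c)=0\},
\]
and $U_i:=\bigcup_{x\in G_i}B_\eps(x)$. By separability, countably many of the balls suffice in each union. Therefore $Z:=(A\cap U_0)\cup(A^c\cap U_1)$ is $\distr_{x'}$-null for every $x'\in\supp\rho$, and in case (iii) it is also $\rho$-null. The open set $U_0\cap U_1$ is contained in $Z$, while each of its points lies in the support of some such $\distr_{x'}$, so it is empty. Thus $A':=A\triangle Z$ contains $U_1$ and avoids $U_0$, whence
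\[
\Risk_{\mathrm{adv}}(A')\leq\rho_0(G_0^c)+\rho_1(G_1^c)=\Risk_{\Psi_0}(A)\leq F_0(A)=\min F_0\leq\inf\Risk_{\mathrm{adv}}.
\]
This proves (ii) and (iii).
\end{proof}

\section{Non-existence without concavity}
\label{sec:sharp}

We now show that Theorem~\ref{thm:existence} extends to no other non-decreasing function. The construction builds on the well-known fact that the graph of an irrational rotation has no measurable two-coloring; see, e.g., \cite[Section 6]{CMT}.

\begin{theorem}[Necessity of concavity]\label{thm:sharp}
Let $\Psi:[0,1]\to[0,1]$ be non-decreasing and not concave, for example $\Psi(t)=\one_{t>p}$ with $0<p<1$. Then there are data satisfying Assumption~\ref{ass:main} for which neither $\Risk_\Psi$ nor $\ProbRisk_\Psi$ attains its infimum.
\end{theorem}

\begin{proof}
A midpoint concave function satisfies the concavity inequality for dyadic weights, and hence for all weights if it is monotone. So there are $0\leq a<b\leq1$, with midpoint $c$, such that $\gamma:=\Psi(a)+\Psi(b)-2\Psi(c)>0$. Also, $\Psi(1)>\Psi(0)$ because $\Psi$ is not constant.

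Let $\lambda$ be Lebesgue measure on $\T:=\R/\Z$ and fix an irrational $\alpha$. For a Borel set $E\subset\T$ put
\[
D(E):=\lambda(\{x:\one_E(x)=\one_E(x+\alpha)\}).
\]
We always have $D(E)>0$. Otherwise $f:=2\cdot\one_E-1$ would satisfy $f(x+\alpha)=-f(x)$ almost everywhere, so $(e^{2\pi\mathrm{i}k\alpha}+1)\hat f(k)=0$ for all $k\in\Z$, forcing $f=0$. On the other hand $\inf D=0$, since $E_n:=\{x:nx\bmod1\in[0,\frac12)\}$ has $D(E_n)=2\dist(n\alpha,\frac12+\Z)$ and the positive multiples of $\alpha$ are dense in $\T$.

Let $\X$ be the disjoint union of $\T$, two further copies $\T_0,\T_1$ of it, and two points $z_0,z_1$, with the Borel $\sigma$-algebra. Write $x_i$ and $\lambda_i$ for the copies of $x\in\T$ and $\lambda$ on $\T_i$. For a small $\eta>0$ and $i\in\{0,1\}$ define
\[
\rho_i:=\eta\lambda_i+(\tfrac12-\eta)\delta_{z_i},\qquad
\distr_{x_i}:=a\,\delta_{z_{1-i}}+(1-b)\,\delta_{z_i}+\tfrac{b-a}2(\delta_x+\delta_{x+\alpha}),
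\]
and let $\distr_z:=\delta_z$ at all other points $z$. Put $r:=(1-2\eta)\Psi(0)+2\eta\Psi(c)$.

If $z_0\in A$ or $z_1\notin A$, then $\Risk_\Psi(A)\geq(\frac12-\eta)(\Psi(0)+\Psi(1))$, and we fix $\eta$ so small that this exceeds $r$. Otherwise, the pair $(\distr_{x_0}(A),\distr_{x_1}(A^c))$ equals $(a,b)$, $(c,c)$, or $(b,a)$ according as $A$ contains none, one, or both of $x$ and $x+\alpha$. Consequently
\[
\Risk_\Psi(A)=r+\eta\gamma D(A\cap\T).
\]
In all cases $\ProbRisk_\Psi(A)\geq\Risk_\Psi(A)>r$. The sets $E_n\cup\T_1\cup\{z_1\}$ classify all data correctly, so on them both risks equal $r+\eta\gamma D(E_n)$. Hence both infima equal $r$, and neither is attained.
\end{proof}

\section{Discussion and conclusion}
\label{sec:conclusion}

A Bayes classifier is the positive set of a Hahn decomposition of $\rho_1-\rho_0$. We have seen that one of the standard constructions of that set also produces probabilistically robust classifiers, because it needs only submodularity in place of additivity, and only lower semicontinuity along monotone sequences. Among non-decreasing functions $\Psi$, this covers exactly those for which minimizers exist for all data.

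The method requires a hypothesis class that is closed under countable unions and intersections, so it does not replace the separate results of \cite{Boundary} on soft classifiers such as neural networks. Furthermore, the measures $\distr_x$ in Theorem~\ref{thm:sharp} are atomic. We do not know whether minimizers always exist for $\Psi(t)=\one_{t>p}$ when $\distr_x$ is uniform on a Euclidean ball of fixed radius around $x$.

\end{document}
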